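# The Price of Updating Only on Request: Tight Bounds for On-Demand AoI in Cache-Enabled IoT Networks with Energy Harvesting Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the status updating network of Hatami et al., in which an edge node answers user requests about $K$ energy harvesting sensors from a cache and may command at most $M$ updates per slot. Requests and energy arrivals are independent Bernoulli processes, links are error-free, and the age of information (AoI) is capped at $D$. We call a policy *reactive* if it updates a sensor only in slots where that sensor is requested. First, we show that if all harvesting rates are below one, the relax-then-truncate policy is reactive under every truncation rule. Then, we determine the worst-case ratio between the on-demand AoI of the best reactive policy and that of an optimal policy. Up to absolute constant factors, it equals

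$$1+M\Big(\min\big\{(K/M^2)^{1/M},\,(D/\sqrt M)^{1/(M+1)}\big\}-1\Big)^+ .$$

For $D\ge K^2$, the ratio has order $K^{1/M}$ when $M$ is fixed and order $1+\ln^+(K/M^2)$ when $M\ge\ln K$. The lower bound needs only one user. The upper bound holds for any number of users and any request probabilities, harvesting rates, and battery sizes.

## I. Introduction

Monitoring applications in the Internet of Things (IoT) need fresh measurements from sensors that have little energy and share few channels. Freshness is commonly measured by the age of information (AoI) [2]. When measurements are used only upon request, the relevant quantity is the *on-demand AoI* [3], the age that the requesting users see.

Hatami, Leinonen, Chen, Pappas, and Codreanu [1] study this metric for $K$ energy harvesting (EH) sensors behind a cache-enabled edge node with a budget of $M$ updates per slot. Their *relax-then-truncate* method puts a price on updates, solves one small problem per sensor, and discards the commands that exceed the budget. For a fixed ratio $M/K$ and an age cap $D$, they state an additive optimality gap of order $D\sqrt K/M$. They also observe numerically that the per-sensor policies never command a sensor that nobody has requested.

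We show that this observation is a theorem, and that it limits how far the method can be improved. Under a time-average budget, an unrequested update is useless. Under a per-slot budget, it is insurance: when more than $M$ sensors are requested at once, some requests must be answered from the cache, and idle channels could have refreshed those entries beforehand. We ask how much is lost by giving up such *prefetching*, and we answer the question up to constant factors for every $K$, $M$, and $D$.

### A. Contributions

All results are for the model of [1], recalled in Section II.

- We prove that when all harvesting rates are below one, relax-then-truncate is reactive, whatever truncation rule is used.
- We construct single-user networks in which *every* reactive policy is worse than optimal by a factor $\Omega(R)$, where
$$R=1+M(\Lambda-1),\qquad \Lambda=\max\Big\{1,\ \min\big\{(K/M^2)^{1/M},\,(D/\sqrt M)^{1/(M+1)}\big\}\Big\}.\tag{1}$$
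- We give a reactive policy that is within a factor $O(R)$ of optimal in every network. It can be built from the relaxed solution of [1].
- We deduce that reactive updating has a bounded worst-case loss exactly when $\min\{K/M^2,\,D/\sqrt M\}$ is bounded.

The constants are absolute, but they are large and we have not optimized them. If $M/K$ is fixed, then $R=1$ for large $K$. Our results therefore neither use nor contradict the asymptotic claim of [1]. They show that no truncation rule can extend it, even as a constant-factor guarantee, to the regime $M=o(\sqrt K)$ with $D/\sqrt M\to\infty$.

### B. Related Work

Request-driven freshness has been studied as on-demand AoI [1], [3], effective AoI [4], and query AoI [5]. The work [4] considers proactive scheduling for its metric. Truncation of a relaxed policy was used for AoI scheduling in [6].

Closest to our structural result are [11] and [12], on caches with a fixed fetching cost. In particular, [11] proves that the optimal pull policy fetches only when a request arrives. These models have no battery and no per-slot limit on fetches. The advantage of pushing in [11] comes from the server's knowledge of content versions. In [13], spare capacity is used to serve *predicted* requests early, which lowers the outage probability. In our setting requests cannot be predicted, and spare capacity lowers the cost of an overflow instead.

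For restless bandits and weakly coupled Markov decision processes (MDPs), additive gaps of order $1/\sqrt K$ [7], [8], order $1/K$ [9], and exponentially small order [10] are known under various regularity conditions. These results take the budget proportional to $K$, and their constants depend on the arms. Our bounds are multiplicative, cover every budget, and are uniform in the sensor parameters. We know of no earlier characterization of the loss from reactive updating under a per-slot budget.

Our proofs use Hoeffding's extremal argument for Bernoulli sums [14] and Feige's inequality [15]. Our policy ranks sensors in the least-recently-used order familiar from paging.

## II. System Model and Problem Formulation

### A. Network Model

There are $K$ sensors, $N$ users, and one edge node. In slot $t$, user $n$ requests sensor $k$ with probability $p_{k,n}$, independently over users, sensors, and slots. Let $r_k(t)$ be the number of requests for sensor $k$, and put

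$$w_k=\mathbb E[r_k(t)]>0,\qquad q_k=\Pr\{r_k(t)\ge1\},\qquad W=\textstyle\sum_k w_k .$$

Since $q_k\ge1-e^{-w_k}$, we have

$$q_k\le w_k\le q_k(1+w_k).\tag{2}$$

After seeing the current requests, battery levels, and ages, the edge node chooses commands $a_k(t)\in\{0,1\}$. A policy is *feasible* if $\sum_ka_k(t)\le M$ in every slot, where $1\le M\le K$.

### B. Energy Harvesting Sensors and On-demand AoI

Sensor $k$ has a battery of size $B_k\ge1$. Its energy arrivals $e_k(t)$ are Bernoulli with rate $\lambda_k\in(0,1]$, independent of everything else. It sends an update if $d_k(t)=a_k(t)\mathbf 1\{b_k(t)\ge1\}$ equals one. The battery level and the age evolve as

$$b_k(t+1)=\min\{b_k(t)+e_k(t)-d_k(t),B_k\},$$
$$\Delta_k(t+1)=\min\{(1-d_k(t))\Delta_k(t)+1,\,D\}.$$

Here $D\ge2$ is the age cap, written $\Delta^{\max}$ in [1]. The initial batteries and ages are arbitrary.

For a process $X$, write $\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[X(t)]$. For a function of the state and action under a stationary policy, this is a limit. The cost of a policy $\pi$ is

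$$C_\pi=\Big\langle\textstyle\sum_kr_k(t)\Delta_k(t+1)\Big\rangle .$$

We omit the normalization by $NK$ used in [1], since it cancels in ratios.

### C. Problem Formulation

**Definition 1.** A policy is *reactive* if $d_k(t)=1$ implies $r_k(t)\ge1$.

Let $C^\star$ be the least cost of a feasible policy, and $C^{\rm re}$ the least cost of a feasible reactive policy. Policies may be randomized and history-dependent. Both problems are finite MDPs, so stationary policies attain both minima [16, Ch. 9]. We study

$$\Phi(K,M,D)=\sup\ C^{\rm re}/C^\star,$$

where the supremum is over $N$, $(p_{k,n})$, $(\lambda_k)$, and $(B_k)$.

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ if this holds in both directions. Also, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

## III. Reactive Structure of the Relax-then-Truncate Approach

Fix one sensor and drop its index. In the relaxed problem of [1], each command is charged a price $\mu\ge0$. With state $s=(r,b,\Delta)$, the Bellman equation is

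$$g+h(s)=\min_{a\in\{0,1\}}Q(s,a),\qquad Q(s,a)=\mathbb E\big[r\Delta'+\mu a+h(s')\mid s,a\big],\tag{3}$$

where $s'=(r',b',\Delta')$ is the next state. Call a solution *monotone* if $h$ is non-increasing in $b$.

**Proposition 1.** *A monotone solution of (3) exists, and any limit of relative value iteration started from zero is monotone. For every monotone solution and every state with $b\ge1$,*

$$Q(s,0)-Q(s,1)\le r\min\{\Delta,D-1\}-(g-w).\tag{4}$$

*Moreover, $g\ge w$, with strict inequality if $\mu>0$ or $\lambda<1$.*

*Proof.* See Appendix A. ∎

Setting $r=0$ in (4) gives the following.

**Corollary 1.** *Let $\lambda_k<1$ for all $k$. Suppose a policy commands a sensor only when $a=1$ attains the minimum in (3) for a monotone solution at some price $\mu\ge0$. Then the policy is reactive.*

The relaxed policy of [1] mixes two such per-sensor rules, and truncation only removes commands. So Corollary 1 covers every truncation rule, and it also covers prices that vary over slots and sensors. The request-aware greedy baseline of [1] is reactive by definition.

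## IV. A Lower Bound for All Reactive Policies

### A. A Single-Channel Example

Let $M=N=1$, $\lambda_k=1$, and $q_k=p$ for all $k$. Fix $K$ and let $p\to0$ with $pD\to\infty$.

Exactly two sensors are requested with probability $(1+o(1))\binom K2p^2$, and one of them is then served from the cache. Under a reactive policy, each entry is at least as old as the previous request for it, up to the cap. The smaller of two such times has mean $(1+o(1))/(2p)$. Hence

$$C^{\rm re}\ge Kp+(1-o(1))K(K-1)p/4 .$$

Now serve the requested sensor with the lowest index, and refresh a uniformly random sensor when there is no request. Every mean age is then at most $K(1-p)^{-K}$, so $C^\star\le Kp+\binom K2p^2K(1-p)^{-K}$. Thus

$$C^{\rm re}/C^\star\ge (K+3)/4-o(1).$$

Lighter traffic makes overflows rarer, but it makes a reactive cache staler at the same rate.

### B. Overflow and Staleness Estimates

Let $\psi(m)=\mathbb E[(\mathrm{Poi}(m)-M)^+]$. This function is non-decreasing and 1-Lipschitz, with $\psi(m)\le m$.

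For $\delta\in(0,1]$, let $\phi_\delta$ be the piecewise linear function with

$$\phi_\delta(n\delta)=\mathbb E[(\mathrm{Bin}(n,\delta)-M)^+],\qquad n=0,1,\dots$$

Its slope on $[n\delta,(n+1)\delta]$ is $\Pr\{\mathrm{Bin}(n,\delta)\ge M\}$. It is therefore convex, non-decreasing, and 1-Lipschitz.

**Lemma 1.** *Let $Y$ be a sum of independent Bernoulli variables with parameters $y_i$, and let $0<x\le m\le M$.*

*(a)* $\phi_\delta\big(\sum_i\min\{y_i,\delta\}\big)\le\mathbb E[(Y-M)^+]\le\psi\big(\sum_iy_i\big)$.

*(b) If all $y_i\le1/2$ and $\sum_iy_i\le M$, then $\Pr\{Y<M\}\ge1/52$.*

*(c) $\psi(x)\le\psi(m)(x/m)^{M+1}e^{m-x}$. Also, $\psi(x)\le xf(x)/(2\sqrt M)$, where $f(x)=(x/M)^Me^{M-x}\le1$.*

*(d) If $\chi=(M-m)^2/m\ge1$, then $\psi(m)\ge\frac{\sqrt M}{6}(1+300\chi/M)^{-(M+1)}$.*

*(e) If $L\ge1$, $(M-m)^2\le Lm$, and $\delta=1/(100L)$, then $M\le4Lm$ and*
$$\phi_\delta\big(m-\delta(M-m)\big)\ge\psi(m)/41 .$$

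*Proof.* See Appendix B. ∎

For a stationary policy $\pi$, not necessarily feasible, let $c_k$ be the cost of sensor $k$ and let $\gamma_k=\langle d_k\rangle\le\lambda_k$ be its update rate. For $1\le\ell\le D-1$, define

$$z_k(\ell)=\langle\mathbf 1\{\Delta_k\ge\ell\}\rangle,\qquad \nu_k(\ell)=\langle\mathbf 1\{r_k\ge1,\ \Delta_k\ge\ell,\ d_k=0\}\rangle,\qquad\nu(\ell)=\textstyle\sum_k\nu_k(\ell).$$

**Lemma 2.** *For every stationary policy $\pi$:*

*(a) $C_\pi\ge W+\sum_{\ell=1}^{D-1}\nu(\ell)$, and $\nu(\ell)\le C_\pi/\ell$.*

*(b) $z_k(\ell)\ge1-\ell\gamma_k$, and $\gamma_k+\nu_k(\ell)\ge q_k/(1+\ell q_k)$.*

*(c) If $\gamma_k\le w_k/(16(1+w_k))$, then $c_k\ge\frac{w_k}8\min\{D,1/\gamma_k\}$. In all cases, $w_k\min\{D,1/\gamma_k\}\le16(1+c_k)$.*

*(d) If $\pi$ is feasible, then $\nu(\ell)\ge\phi_\delta\big(\sum_k\min\{q_k,\delta\}z_k(\ell)\big)$.*

*Proof.* See Appendix C. ∎

### C. The General Lower Bound

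For general $M$, we use a Zipf-like popularity profile with total request rate $P<M$. The expected overflow falls by a constant factor whenever a further request rate of about $P/(M-P)$ is covered by fresh cache entries. A reactive policy refreshes these entries only as fast as they are requested. A prefetching policy can devote the whole idle capacity $M-P$ to them. This suggests a gain of $(M-P)^2/P$, and the construction makes that quantity as large as $K$ and $D$ allow.

**Theorem 1.** *For all $K\ge M\ge1$ and $D\ge2$, there is a network with one user and all $\lambda_k<1$ in which $C^{\rm re}\gtrsim R\,C^\star$. The network can be chosen with unit batteries or, alternatively, with $\sum_k\lambda_k\le2M$.*

*Proof.* See Appendix D. ∎

By Corollary 1, relax-then-truncate loses a factor $\Omega(R)$ in this network under every truncation rule.

## V. A Reactive Policy that Matches the Lower Bound

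### A. Algorithm Design

The input is a stationary policy $\pi$ with $\sum_k\gamma_k\le M$. Put $Z=C_\pi$ and $\varepsilon=10^{-3}$. Label the sensors so that $w_1\ge\dots\ge w_K$, set $w_{K+1}=0$, and define

$$\eta_j=\textstyle\sum_{k\le j}\gamma_k,\qquad\theta_j=\max\big\{1/D,\ \min\{1,\eta_j/Z\}\big\}.$$

If $Z<4\varepsilon$, let $j=0$. Otherwise, let $j\ge0$ be the least index with $w_{j+1}\le\varepsilon\theta_j$. Sensors $1,\dots,j$ are *hot*, and the others are *cold*. Write $\eta=\eta_j$ and $\theta=\theta_j$. For a hot sensor, put $x_k=\frac12\min\{\gamma_k,q_k\}$.

For a cold sensor, let $\tau_k(t)\ge1$ be the time since its last request before slot $t$. The initial values $\tau_k(1)$ are drawn as independent geometric variables, so we may treat the request processes as having an infinite past.

**Algorithm 1** (in each slot)

1. Sort the cold sensors by decreasing $\tau_k(t)$, breaking ties by index. The *front* is the longest initial segment with $\sum q_k\le M-\eta/2$.
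2. Give each requested hot sensor a *ticket*, independently with probability $x_k/q_k$.
3. List the requested front sensors in sorted order, then the ticket holders by index, and then the remaining requested cold sensors in sorted order. The first $M$ receive a *grant*.
4. Command each granted hot sensor. Command a granted cold sensor if $Q(s,1)<Q(s,0)$ for its monotone solution of (3) with $\mu=0$.

This policy is feasible and reactive. Its grants do not depend on the battery levels or the energy arrivals.

### B. Performance Guarantee

The next two lemmas compare Algorithm 1 with an optimal policy through a benchmark that depends only on the requests:

$$G=\sum_{\alpha=0}^{D-2}\psi(m(\alpha)),\qquad m(\alpha)=\sum_{k=1}^K\frac{q_k}{1+\alpha q_k}.$$

**Lemma 3.** *The cost of Algorithm 1 is $\lesssim Z+G$.*

*Proof.* See Appendix E. ∎

**Lemma 4.** *In every network, $G\lesssim R\,C^\star$.*

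*Proof.* See Appendix F. ∎

**Theorem 2.** *If the input policy satisfies $C_\pi\le C^\star$, then Algorithm 1 has cost $\lesssim R\,C^\star$. Consequently, for all $K\ge M\ge1$ and $D\ge2$,*

$$\Phi(K,M,D)\asymp R .$$

*Proof.* The first claim follows from Lemmas 3 and 4. An optimal stationary policy is a valid input, so $\Phi\lesssim R$. Theorem 1 gives the reverse inequality. ∎

**Remark 1.** An optimal stationary policy for the relaxed problem of [1] is also a valid input. Algorithm 1 then needs only per-sensor computations offline and one sort per slot.

**Corollary 2.**

*(i) For fixed $M$, $\Phi$ has order $\min\{K^{1/M},D^{1/(M+1)}\}$, with constants depending on $M$.*

*(ii) For $M\ge\ln K$, $\Phi\asymp1+\ln^+\min\{K/M^2,\,D/\sqrt M\}$.*

*(iii) On any family of triples $(K,M,D)$, $\Phi$ is bounded if and only if $\min\{K/M^2,\,D/\sqrt M\}$ is bounded.*

*Proof.* Part (i) is immediate from (1). Let $x=\max\{1,\min\{K/M^2,D/\sqrt M\}\}$, so that $x^{1/(M+1)}\le\Lambda\le x^{1/M}$. If $M\ge\ln K$, then $\ln\Lambda\le1$, and so $M(\Lambda-1)\asymp M\ln\Lambda\asymp\ln x$. This gives (ii). In general $1+\frac12\ln x\le R\le x$, which gives (iii). ∎

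## VI. Conclusion

We determined, up to absolute constants, the worst-case loss in on-demand AoI from updating sensors only when they are requested. The lower bound applies to relax-then-truncate with any truncation rule, and a reactive policy built from the same relaxation matches it. When $D\ge K^2$, a constant-factor guarantee without prefetching is possible exactly when $M=\Omega(\sqrt K)$. With a smaller budget, any policy with such a guarantee must sometimes update sensors that no user has requested.

## Appendix

### A. Proof of Proposition 1

A sensor with more energy can copy the updates of one with less. The finite-horizon and discounted optimal costs are therefore non-increasing in $b$. Relative value iterates started from zero differ from the finite-horizon costs by constants, so their limits are monotone.

For existence, note that from any state a sensor can idle until its battery is full, which takes at most $B/\lambda$ slots on average. It can then copy an optimally controlled sensor that started in any other state and sees the same arrivals. The two ages agree after at most $D$ more slots. Hence the differences between discounted optimal costs are bounded uniformly in the discount factor. The vanishing discount argument [17, Ch. V] then gives a solution of (3) as a limit of these differences, and this solution is monotone.

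Let $H(b,\Delta)=\mathbb E_r[h(r,b,\Delta)]$ and $\hat\Delta=\min\{\Delta+1,D\}$. For $b\ge1$ we have $Q(s,1)=r+U$, where $U=\mu+\mathbb E_e[H(b-1+e,1)]$ depends on neither $r$ nor $\Delta$. By (3), $g+h(r',b,\hat\Delta)\le r'+U$ for every $r'$. Averaging over $r'$ gives $H(b,\hat\Delta)\le U+w-g$. By monotonicity,

$$Q(s,0)\le r\hat\Delta+H(b,\hat\Delta)\le Q(s,1)+r(\hat\Delta-1)-(g-w),$$

which is (4).

Every request costs at least one, so $g\ge w$. If $\mu>0$, each slot with a request costs at least $\min\{1,\mu\}$ more than this. If $\lambda<1$, then with positive probability a block of $B+1$ slots has a request in every slot and no energy arrival. Some request in such a block sees an age of at least two. In both cases $g>w$. ∎

### B. Proof of Lemma 1

We use Feige's inequality [15, Thm. 1] in the following scaled form. If $X$ is a sum of independent nonnegative random variables, each with mean at most $v>0$, then

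$$\Pr\{X<\mathbb E[X]+v\}\ge1/13.\tag{5}$$

**(a)** Let $F$ be convex on the nonnegative integers. Then $F(i)\ge F(0)+i(F(1)-F(0))$. So replacing one Bernoulli summand by a Poisson variable with the same mean cannot decrease the expectation of a convex function. Replacing them all gives the upper bound.

For the lower bound, first reduce each $y_i$ to $\min\{y_i,\delta\}$. For two Bernoulli summands, the expectation of $F$ of their sum is

$$F(0)+(y_1+y_2)(F(1)-F(0))+y_1y_2\big(F(2)-2F(1)+F(0)\big).$$

It does not increase when $y_1$ and $y_2$ move apart with their sum fixed. Repeat this until at most one parameter lies strictly between $0$ and $\delta$. The expected overflow is then the stated value of $\phi_\delta$.

**(b)** Remove summands until their parameters total at least $1/2$ or none remain. The removed total is at most one. Since $1-y\ge4^{-y}$ on $[0,1/2]$, the removed summands all vanish with probability at least $1/4$. The remaining sum has mean at most $M-1/2$. Apply (5) to it with $v=1/2$.

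**(c)** Let $\mathsf p_m(i)=e^{-m}m^i/i!$. The first claim follows from

$$\mathsf p_x(i)/\mathsf p_m(i)=(x/m)^ie^{m-x}.\tag{6}$$

For the second, take $m=M$ and use $\psi(M)=\frac12\mathbb E|\mathrm{Poi}(M)-M|\le\sqrt M/2$.

**A common estimate for (d) and (e).** Telescoping and Stirling's bound give $\psi(M)=M\mathsf p_M(M)\ge\sqrt M/e$. The values $i>M+6\sqrt M$ contribute at most $M/(6\sqrt M)$ to $\psi(M)$, because the variance is $M$. Thus the window

$$M<i\le M+6\sqrt M\tag{7}$$

carries at least half of $\psi(M)$. The ratio (6) is non-increasing in $i$, so the window also carries at least half of $\psi(m)$ for every $m\le M$.

**(d)** Put $\rho=m/M$ and $v=\chi/M=(1-\rho)^2/\rho$.

If $\rho\le1/2$, then $v\ge1/2$ and $1/\rho\le2+v\le1+3v$. Using $e^{M/2}\ge M$,

$$\psi(m)\ge\mathsf p_m(M+1)=\rho^{M+1}e^{M-m}\mathsf p_M(M+1)\ge\frac{\sqrt M}{2e}\rho^{M+1}.$$

If $\rho>1/2$, then (6) and (7) give $\psi(m)\ge\frac{\sqrt M}{2e}\rho^{M+6\sqrt M}e^{M-m}$. Since $\ln(1/\rho)\le(1-\rho)/\rho$,

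$$(M+6\sqrt M)\ln(1/\rho)-(M-m)\le\chi+6\sqrt{\chi/\rho}\le10\chi=10vM .$$

Here $v<1/2$, so $e^{10v}\le1+300v$ by convexity. The claim follows in both cases.

**(e)** If $m\ge M/2$, then $M\le4Lm$ is clear. Otherwise $M^2/4\le(M-m)^2\le Lm$, and it holds again.

Let $I=M-m$, $n=\lfloor(m-\delta I)/\delta\rfloor$, and $\sigma=n\delta$. Then $m-\sigma\le\delta(I+1)\le2M\delta\le0.08m$. Hence

$$\sigma\ge0.92m,\qquad n\ge92Lm\ge23M,\qquad n-\sigma\ge91Lm .$$

We also have $I\le\sqrt{Lm}$ and $1\le\sqrt M\le2\sqrt{Lm}$. So $m-\sigma\le3\delta\sqrt{Lm}$, and every $i$ in the window (7) satisfies $i<n$ and $0<i-\sigma\le14\sqrt{Lm}$.

Bounding a sum by an integral and using $\ln u\ge1-1/u$, we get

$$\begin{aligned}\ln\frac{\Pr\{\mathrm{Bin}(n,\delta)=i\}}{\mathsf p_\sigma(i)}&=\sum_{l=0}^{i-1}\ln\Big(1-\frac ln\Big)+(n-i)\ln(1-\delta)+\sigma\\&\ge(n-i)\ln\frac{n-\sigma}{n-i}-(i-\sigma)\ \ge\ -\frac{(i-\sigma)^2}{n-\sigma}\ \ge\ -2.2 .\end{aligned}$$

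Similarly, $\ln(\mathsf p_\sigma(i)/\mathsf p_m(i))\ge-(m-\sigma)(i-\sigma)/\sigma\ge-0.5$. Summing over the window gives

$$\phi_\delta(m-\delta I)\ge\phi_\delta(\sigma)\ge e^{-3}\psi(m)/2\ge\psi(m)/41.\qquad∎$$

### C. Proof of Lemma 2

The age recursion can be written as

$$\Delta_k(t+1)=1+\sum_{\ell=1}^{D-1}\mathbf 1\{\Delta_k(t)\ge\ell,\ d_k(t)=0\}.\tag{8}$$

Throughout, we use that the requests of slot $t$ are independent of the ages at the start of that slot.

**(a)** This follows from (8) and the fact that $\nu$ is non-increasing.

**(b)** After the first $\ell$ slots, the event $\Delta_k(t)<\ell$ requires an update in the preceding $\ell$ slots. So $z_k(\ell)\ge1-\ell\gamma_k$. With $u=\gamma_k+\nu_k(\ell)$, we get $u\ge q_kz_k(\ell)\ge q_k(1-\ell u)$. Solve for $u$.

**(c)** We have $\mathbb E[r_k^2]\le w_k(1+w_k)$. Under the hypothesis, the Cauchy–Schwarz inequality gives $\langle r_kd_k\rangle\le w_k/4$. For $\ell\le1/(2\gamma_k)$, it follows that

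$$\langle r_k\mathbf 1\{\Delta_k\ge\ell,\ d_k=0\}\rangle\ge w_kz_k(\ell)-w_k/4\ge w_k/4 .$$

By (8), $c_k\ge w_k+\frac{w_k}4\min\{D-1,\lfloor1/(2\gamma_k)\rfloor\}$, which gives the first claim. If the hypothesis fails, then $w_k/\gamma_k<16(1+w_k)\le16(1+c_k)$.

**(d)** Of the requested sensors with $\Delta_k(t)\ge\ell$, at most $M$ are updated. Condition on the ages and apply Lemma 1(a). Then apply Jensen's inequality to the expectation and to the time average. ∎

### D. Proof of Theorem 1

Let $\chi=\epsilon(R-1)$, where $\epsilon>0$ is an absolute constant fixed in Step 1. If $\chi<1$, then $R\lesssim1$ and any network will do. So assume $\chi\ge1$.

Let $P\in(0,M)$ solve $(M-P)^2=\chi P$, and put

$$I=M-P,\qquad\zeta=P/I=I/\chi,\qquad\ell_0=\lceil I^2/\psi(P)\rceil,\qquad n=\lceil1000\,\zeta\ell_0\rceil .$$

Lemma 1(e) with $L=\chi$ gives $I^2\ge M/4$. Lemma 1(c) gives $\psi(P)\le P/(2\sqrt M)$, so $\zeta\ell_0\ge PI/\psi(P)\ge M$. Therefore

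$$\chi\le\ell_0\le2I^2/\psi(P),\qquad M\le n\le1001\,\zeta\ell_0 .\tag{9}$$

**Step 1: The parameters fit.** We claim that

$$\ell_0\le D-1,\qquad8nI^2\le K.\tag{10}$$

Let $\beta=1+300\chi/M$ and $y=\min\{\chi,M\}\ge1$. Then $I^2\le yM$, and $P\beta=P+300I^2/M\le301M$. By (9) and Lemma 1(d),

$$\ell_0+1\le24\,y\sqrt M\,\beta^{M+1},\qquad8nI^2\le8008\,\ell_0PI\lesssim y^{3/2}M^2\beta^M .$$

Since $\Lambda>1$, definition (1) gives $D\ge\sqrt M\Lambda^{M+1}$ and $K\ge M^2\Lambda^M$. Put $A=(1/\epsilon-300)/301$. For $\epsilon<1/300$,

$$\frac\Lambda\beta=\frac{1+\chi/(\epsilon M)}{1+300\chi/M}\ge1+\frac{Ay}M\ge(1+A)^{y/M}.$$

Thus $(\Lambda/\beta)^M\ge(1+A)^y\ge Ay^{3/2}$ once $A\ge4$. A sufficiently small absolute constant $\epsilon$ now gives (10).

**Step 2: The network.** By (10), $K\ge2n$. Choose $J\ge0$ with $n2^{J+1}\le K<n2^{J+2}$. Then $2^J\ge I^2$.

Divide the sensors into classes $0,\dots,J$. Class $j<J$ has $n_j=n2^j$ sensors, and class $J$ has the rest. Every class satisfies $n2^j\le n_j\le4n2^j$.

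There is one user. Request probabilities are equal within each class, and classes $j,\dots,J$ together have total request rate

$$P_j=P\,8^{-j/I}.$$

A class $j<J$ has total rate at most $\zeta\ln8$, and class $J$ has total rate at most $P$. With $\delta=1/(100\chi)$, it follows that

$$q_k\le\frac{3\zeta}n\le\delta,\qquad\sum_kq_k^2\le\sum_{j<J}\frac{(\zeta\ln8)^2}{n2^j}+\frac{P^2}{nI^2}\le\frac{10\zeta^2}n .\tag{11}$$

Lemma 1(c) and the inequality $e^{P-P_j}\le(P/P_j)^P$ give

$$\psi(P_j)\le(P_j/P)^I\,\psi(P)=8^{-j}\psi(P).\tag{12}$$

**Step 3: Reactive policies.** Take an optimal stationary reactive policy, for any batteries and harvesting rates. It has $\gamma_k\le q_k$. For $\ell\le\ell_0$, Lemma 2(b) and (11) give

$$\sum_k\min\{q_k,\delta\}z_k(\ell)\ge P-\ell_0\sum_kq_k^2\ge P-\zeta/100=P-\delta I .$$

By Lemma 2(d) and Lemma 1(e), $\nu(\ell)\ge\psi(P)/41$. Lemma 2(a) then gives

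$$C^{\rm re}\ge\ell_0\psi(P)/41\ge\chi P/41.\tag{13}$$

**Step 4: A prefetching policy.** Fix an order of the sensors by decreasing class index. In each slot, command the first $M$ requested sensors. If only $Y<M$ sensors are requested, pick class $j$ with probability $2^{-j-1}$, and no class with the remaining probability. Also command a uniformly random set of $M-Y$ sensors from the picked class. This is possible because $n_j\ge M$.

The commands are i.i.d. over slots. A sensor $k$ in class $j$ is commanded with probability

$$\omega_k\ge2^{-j-1}\,\mathbb E[(M-Y)^+]/n_j\ge I/(8n4^j).$$

Suppose first that every command produces an update. Then the long-run mean age of sensor $k$ is at most $1/\omega_k$. The event that it is requested but is not among the first $M$ is independent of its current age. By Lemma 1(a), the expected number of such sensors in class $j$ is at most $\psi(P_j)$. By (12) and (9), the cost is at most

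$$P+\sum_{j\ge0}8^{-j}\psi(P)\frac{8n4^j}I=P+\frac{16n\psi(P)}I\lesssim P+\zeta I=2P .$$

**Step 5: Energy.** A command that finds the battery empty changes that sensor's age in at most $D$ slots. The additional cost is therefore at most $D^2\sum_k\langle\mathbf 1\{b_k=0\}\rangle$. We can make this smaller than $P$ in either of two ways.

- Take $B_k=1$ and $\lambda_k<1$ close to one. After the first slot, the battery is empty with probability at most $1-\lambda_k$.
- Take $\omega_k<\lambda_k<\min\{1,2\omega_k\}$, which is possible since $0<\omega_k<1$. Then $\sum_k\lambda_k\le2M$. The battery is a birth–death chain with upward drift, so its stationary probability of being empty tends to zero as $B_k\to\infty$.

In both cases $C^\star\lesssim P$. With (13), this gives $C^{\rm re}/C^\star\gtrsim\chi\gtrsim R$. ∎

### E. Proof of Lemma 3

The symbols $\gamma_k,\nu_k,c_k$ refer to the input policy. Let $\tilde c_k$ be the cost of sensor $k$ under Algorithm 1. Every cold sensor has $w_k\le4\varepsilon$; when $Z<4\varepsilon$, this follows from $W\le Z$.

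**Step 1: There are few hot sensors.** We show that

$$\eta\le j\lesssim Z.\tag{14}$$

The first inequality holds because $\gamma_k\le1$. For the second, assume $j\ge1$, so that $Z\ge4\varepsilon$. Put $\theta'=\theta_{j-1}$. Every hot sensor has $w_k>\varepsilon\theta'$. If $\theta'=1$, then $j\le W/\varepsilon$.

Otherwise $\eta_{j-1}\le Z\theta'$, so at most $32Z/\varepsilon$ sensors $k<j$ have $\gamma_k>\varepsilon\theta'/32$. Each other sensor $k<j$ satisfies the hypothesis of Lemma 2(c). Since $\theta'\ge1/D$, it has $c_k\ge w_k/(8\theta')\ge\varepsilon/8$. There are at most $8Z/\varepsilon$ such sensors. Hence $j\le1+40Z/\varepsilon\lesssim Z$.

**Step 2: The cost of the hot sensors.** The front is determined by the past. A hot sensor with a ticket can be preceded only by requested front sensors and other ticket holders. Given the past, their number is a sum of independent Bernoulli variables with parameters at most $1/2$ and total at most $M$. By Lemma 1(b), hot sensor $k$ receives a grant in each slot with conditional probability at least $x_k/52$.

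Consider a window of $2i$ slots. If energy arrives in its first half and a grant occurs in its second half, then the window contains an update. Since $\lambda_k\ge x_k$, for $t>D$ we have

$$\Pr\{\Delta_k(t)>2i\}\le2(1-x_k/52)^i,\qquad\text{so}\qquad\mathbb E[\Delta_k(t)]\le\min\{D,208/x_k\}.$$

By (2) and Lemma 2(c),

$$\tilde c_k\lesssim w_k+w_k/q_k+w_k\min\{D,1/\gamma_k\}\lesssim1+c_k .$$

By (14), the hot sensors cost $\lesssim Z$ in total.

**Step 3: A time scale for the cold sensors.** Let

$$V_\alpha(t)=\sum_{k\text{ cold}}q_k\mathbf 1\{\tau_k(t)>\alpha\}.$$

Its mean is $\sum_{k\text{ cold}}q_k(1-q_k)^\alpha\le\sum_{k\text{ cold}}q_k/(1+\alpha q_k)\le m(\alpha)$.

For the rest of this step, suppose $Z\ge4\varepsilon$. Put $\ell=\min\{D,\lceil4Z/\eta\rceil\}$, with $\ell=D$ if $\eta=0$. Then $\ell\le5/\theta$, so

$$q_k\ell\le5\varepsilon\ \text{ for cold }k,\qquad\eta\ell\le4Z+\eta\lesssim Z.\tag{15}$$

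Suppose in addition that $\ell<D$. Then $\theta\le\eta/Z$, and Lemma 2(a) gives $\nu(\ell)\le\eta/4$. The cold sensors have $\sum\gamma_k\le M-\eta$. Summing Lemma 2(b) over them, we obtain

$$\mathbb E[V_\ell]\le M-3\eta/4,\qquad q_k\le\varepsilon\eta/Z\le\eta/4\ \text{ for cold }k.\tag{16}$$

**Step 4: The direct cost of refusals.** Call a cold sensor *refused* if it is requested and gets no grant. Let $\xi_k(t)$ indicate this event, and put $A_k=\langle\xi_k\min\{\tau_k,D-1\}\rangle$. We claim that

$$\sum_{k\text{ cold}}A_k\lesssim G+Z.\tag{17}$$

Let $Y_\alpha$ count the requested cold sensors with $\tau_k>\alpha$. It is a sum of independent Bernoulli variables with mean at most $m(\alpha)$.

If $V_\alpha\le M-\eta/2$, these sensors all lie in the front, and exactly $(Y_\alpha-M)^+$ of them are refused. Otherwise, the number refused exceeds $(Y_\alpha-M)^+$ by at most the number of tickets. That number is independent of $V_\alpha$ and has mean at most $\eta/2$. Summing over $\alpha$ and using Lemma 1(a),

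$$\sum_{k\text{ cold}}A_k\le G+\frac\eta2\sum_{\alpha=0}^{D-2}\Pr\{V_\alpha>M-\eta/2\}.$$

If $Z<4\varepsilon$, then $\eta=0$ and (17) follows. Otherwise, by (15), it suffices to bound the last sum by $13\ell$. This is trivial if $\ell=D$.

If $\ell<D$, then (5) and (16) give $\Pr\{V_\ell>M-\eta/2\}\le12/13$. The preceding $\alpha$ slots contain $\lfloor\alpha/\ell\rfloor$ disjoint blocks of length $\ell$. So $V_\alpha$ is at most the minimum of that many independent copies of $V_\ell$. The sum is therefore at most $\sum_\alpha(12/13)^{\lfloor\alpha/\ell\rfloor}\le13\ell$. This proves (17).

**Step 5: Refusals do not persist.** Suppose cold sensor $k$ is requested in slot $t'$, and condition on the history through that slot. Let its next request be in slot $t=t'+\tau$. We claim that

$$\Pr\{\tau<D\text{ and }\xi_k(t)=1\mid\text{history}\}\le103/104.\tag{18}$$

If $Z<4\varepsilon$, a refusal needs another requested sensor in slot $t$, which has probability at most $W<4\varepsilon$.

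Otherwise, (15) gives $\Pr\{\tau>\ell\}\ge1/2$, which suffices when $\ell=D$. When $\ell<D$, condition also on a value $\tau>\ell$. Every sensor listed ahead of $k$ is either a ticket holder or a requested cold sensor with no request in slots $t-\ell,\dots,t-1$. These events concern only slots after $t'$, so the conditioning does not affect them. They are independent, and by (16) their probabilities total at most $M-3\eta/4+\eta/2\le M$. By Lemma 1(b), sensor $k$ gets a grant with probability at least $1/52$. This proves (18).

**Step 6: The cost of the cold sensors.** Let $g_k$ be the gain in (3) with $\mu=0$. It is the optimal cost of sensor $k$ in isolation, so $g_k\le c_k$.

The action of a cold sensor minimizes $Q$ when the sensor is granted or has an empty battery. By (4), it also minimizes $Q$ when the sensor is not requested. When the sensor is refused, (4) shows that $Q$ exceeds its minimum by at most $r_k\min\{\Delta_k,D-1\}$. Telescoping (3) gives

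$$\tilde c_k\le g_k+\langle r_k\xi_k\min\{\Delta_k,D-1\}\rangle\le c_k+1.004\,F_k,\tag{19}$$

where $F_k=\langle\xi_k\min\{\Delta_k,D-1\}\rangle$. For the second inequality, note that $\xi_k(t)$ depends on $r_k(t)$ only through $\mathbf 1\{r_k(t)\ge1\}$, and that $w_k/q_k\le1+4\varepsilon$ by (2).

For consecutive request slots $t'$ and $t=t'+\tau$,

$$\min\{\Delta_k(t),D-1\}\le\min\{\tau,D-1\}+\big(\Delta_k(t'+1)-1\big)\mathbf 1\{\tau<D\}.$$

Multiply by $\xi_k(t)$, sum over requests, and apply (18). This gives $F_k\le A_k+\frac{103}{104}\tilde c_k$.

Since $1.004\cdot\frac{103}{104}<0.995$ and $\tilde c_k$ is finite, (19) yields $\tilde c_k\lesssim c_k+A_k$. Sum over the cold sensors, apply (17), and add the cost from Step 2. ∎

### F. Proof of Lemma 4

Here $\gamma_k,z_k,\nu_k$ refer to an optimal stationary policy. Put

$$L=4R,\qquad\delta=1/(100L),\qquad\kappa=\lceil2/\delta\rceil\lesssim R .$$

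Call a level $\alpha\in\{0,\dots,D-2\}$ *light* if $m(\alpha)<M$ and $(M-m(\alpha))^2>L\,m(\alpha)$. Since $m$ is decreasing, the light levels form a final segment.

**Step 1: Levels that are not light.** The levels $\alpha<\kappa$ contribute at most $\kappa W$ to $G$. Now let $\alpha\ge\kappa$ be a level that is not light, and put

$$\ell=\lfloor\alpha/\kappa\rfloor,\qquad m_k=\frac{q_k}{1+\alpha q_k},\qquad u_k=\gamma_k+\nu_k(\ell),\qquad v_k=\min\{q_k,\delta/\ell\}.$$

By Lemma 2(b), $u_k\ge m_k$ and $z_k(\ell)\ge1-\ell u_k$. Since $v_k\ell\le\delta$,

$$\begin{aligned}\min\{q_k,\delta\}z_k(\ell)+\delta(u_k-m_k)&\ge v_k(1-\ell u_k)+\delta(u_k-m_k)\\&\ge v_k(1-\ell m_k)\ \ge\ m_k .\end{aligned}$$

The last inequality holds because $1/m_k=\alpha+1/q_k\ge2\ell/\delta+1/q_k\ge\ell+1/v_k$.

Let $\sigma=\sum_k\min\{q_k,\delta\}z_k(\ell)$ and $\bar m=\min\{m(\alpha),M\}$. Summing over $k$ and using $\sum_k\gamma_k\le M$, we get

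$$\sigma+\delta\nu(\ell)\ge m(\alpha)-\delta(M-m(\alpha))\ge\bar m-\delta(M-\bar m).$$

By Lemma 2(d), the Lipschitz property of $\phi_\delta$, and Lemma 1(e),

$$2\nu(\ell)\ge\phi_\delta(\sigma)+\delta\nu(\ell)\ge\phi_\delta\big(\bar m-\delta(M-\bar m)\big)\ge\psi(\bar m)/41 .$$

Summing $u_k\ge m_k$ also gives $m(\alpha)-\bar m\le\nu(\ell)$. Hence $\psi(m(\alpha))\le83\,\nu(\ell)$.

Each $\ell$ arises from at most $\kappa$ levels. By Lemma 2(a), the levels treated in this step contribute at most $83\kappa C^\star\lesssim R\,C^\star$.

**Step 2: Light levels.** Suppose light levels exist. Let $S$ be their contribution to $G$, and let $\alpha_0$ be the first of them. Put $m_0=m(\alpha_0)\le W$ and $\rho=m_0/M$. Define

$$\beta=\frac{(1+\rho)^2}{4\rho}=1+\frac{(M-m_0)^2}{4Mm_0}>1+\frac RM\ge\Lambda .$$

The inequality $(1+\rho)/2\le e^{-(1-\rho)/2}$ gives $\rho e^{1-\rho}\le1/\beta$. So the function $f$ of Lemma 1(c) satisfies $f(m_0)\le\beta^{-M}$. We also have $1/\rho\le4\beta$. Finally, $M-m_0\ge\sqrt M/2$: this is clear if $m_0\le M/2$, and otherwise it follows from $(M-m_0)^2>4m_0$.

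There are fewer than $D$ levels, so Lemma 1(c) gives

$$S\le D\psi(m_0)\le m_0\,\frac D{\sqrt M}\,\Lambda^{-M}.\tag{20}$$

For a second bound, regard $\alpha$ as a real variable. By the Cauchy–Schwarz inequality,

$$-m'(\alpha)=\sum_k\Big(\frac{q_k}{1+\alpha q_k}\Big)^2\ge\frac{m(\alpha)^2}K .$$

Bound the sum by an integral, substitute $x=m(\alpha)$, and use $f'(x)=f(x)(M-x)/x$:

$$\begin{aligned}S&\le\psi(m_0)+K\int_0^{m_0}\frac{\psi(x)}{x^2}\,dx\le m_0+\frac K{2\sqrt M}\int_0^{m_0}\frac{f'(x)}{M-x}\,dx\\&\le m_0+\frac KMf(m_0)\le m_0\Big(1+\frac{4K}{M^2}\Lambda^{1-M}\Big).\end{aligned}\tag{21}$$

By (1), at least one of $D/\sqrt M\le\Lambda^{M+1}$ and $K/M^2\le\Lambda^M$ holds. So (20) or (21) gives $S\le5\Lambda m_0\le5R\,C^\star$. Together with Step 1, this proves the lemma. ∎
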